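# Bayesian Optimal Stopping Meets Freeze-Thaw: The Price of Never Resuming a Run

Claude

*Autonomous unpublished manuscript*

## Abstract

*Bayesian optimization* (BO) can save training epochs by stopping a run for good, as BO-BOS does, or by pausing and resuming runs, as freeze-thaw BO does. This paper asks how much is lost by never resuming. We consider finitely many configurations, runs of at most $N$ epochs with scores in $[0,1]$, and an arbitrary known prior over tasks, with runs independent given the task. Our algorithm trains one run at a time and chooses its configuration and stopping rule by *Bayesian optimal stopping* (BOS). With $T$ training epochs, its expected score is at most $110B(\gamma_T+1)/T$ below that of the Bayes-optimal freeze-thaw policy with $B\ge N$ epochs, where $\gamma_T$ is the maximum information gain. We also prove lower bounds. For priors on $m$ tasks and any fixed error below $1/6$, the worst-case budget factor needed to make up for pausing is $\Theta(\log m)$ if $N\ge\log^3m$ and $\Theta(N)$ if $\log m\ge N\log N$. It is always within a factor $O(\log\log m)$ of $\min\{N,\log m\}$. The lower bounds use non-Gaussian priors and runs that cannot be replayed.

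## 1. Introduction

Most of the cost of hyperparameter optimization is spent on training epochs, and there are three established ways to spend fewer. Multi-fidelity BO fixes the length of a run before starting it (Kandasamy et al., 2017). Early-stopping methods watch the learning curve and may abandon the run (Domhan et al., 2015). Freeze-thaw BO (Swersky et al., 2014) and Hyperband (Li et al., 2017) keep many unfinished runs and return to some of them later. The third class is the most flexible, but it must store checkpoints, and optimal planning in it involves all unfinished runs at once.

Dai et al. (2019) proposed a simple architecture of the second kind. Their BO-BOS algorithm lets BO choose a configuration and lets a BOS problem decide when to abandon it. Its no-regret theorem requires the penalty for a wrong stop to become infinite after finitely many iterations, after which no run is stopped early. The theorem therefore leaves open the question that motivates the architecture: *can a sequence of single-run stopping problems use epochs nearly as well as the best policy of any kind?*

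Exact answers are known when runs carry no information about each other. For runs drawn from a known distribution, repeating one stopping rule minimizes the expected time to success, even among policies that pause. Luby et al. (1993) proved this without intermediate observations, and Streeter (2019) proved it with them. For staged candidates with independent known laws, an index policy is optimal (Dumitriu et al., 2003; Vu et al., 2026). BO, however, relies on one run being informative about others, and then a later run can change the value of resuming an earlier one. Sabato & Hess (2016) study a related two-stage problem, the emulation of pool-based selection by stream-based selection. We know of no tight comparison between stopping and pausing under general correlated priors.

This paper gives such a comparison, for bounded scores and a correctly specified prior. Our algorithm, Rate-BOS, repeatedly chooses the configuration and stopping rule that maximize information plus improvement per expected epoch (Section 3). It comes within $O(B(\gamma_T+1)/T)$ of every freeze-thaw policy with $B\ge N$ epochs, and constant-factor solutions of its stopping problems suffice. For priors on $m$ tasks and long enough runs, no early-stopping policy can improve on the resulting $O(\log m)$ budget factor (Section 4).

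Several ingredients are borrowed. Improvement per unit cost appears in Snoek et al. (2012), and information per unit cost in Swersky et al. (2013). Charging lost reward to information gain follows Srinivas et al. (2010) and Russo & Van Roy (2016). Changes of measure to a reference model of the kind we use appear in Foster et al. (2021). The main new step is an inequality that controls an arbitrary *interleaving* of runs by divergences of *single stopped runs* (Lemma 1).

## 2. Background and Notations

### 2.1. Tasks and Learning Curves

Let $\mathcal X$ be a finite set of configurations. An unknown task $\theta$ is drawn from a known prior $\mu$. A run of $x\in\mathcal X$ has a learning curve $y=(y_1,\dots,y_N)$ with law $P_\theta^x$. Its entries are revealed in order, at a cost of one epoch each. All spaces are standard Borel, all maps are measurable, and logarithms are natural.

**Assumption 1.** (a) Given $\theta$, the curves of different runs are independent, including runs of the same configuration. (b) A completed run has a known score $s(x,y)\in[0,1]$.

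The objective $f_\theta(x)$ is the mean of $s(x,y)$ under $P_\theta^x$. Dependence within a curve is unrestricted, as is dependence between configurations through $\theta$.

### 2.2. Policies and Their Values

At each step, a *freeze-thaw policy* starts a new run, extends any unfinished run by one epoch, or ends. An *early-stopping policy* may extend only its most recent run. Policies may be randomized. A policy has *budget* $B$ if it uses at most $B$ epochs on every sequence of observations. Computation is not charged.

We use three notions of value, each averaged over the prior.

- The *model criterion* is the expected best score among completed runs, taken to be $0$ if there are none.
- The *configuration criterion* is $\mathbb E f_\theta(\hat x)$ for the recommended configuration $\hat x$. Maximizing it minimizes Bayesian simple regret.
- A *general decision problem* has a finite set of decisions and a utility $u(\theta,a)\in[0,1]$. The value is $\mathbb E u(\theta,\hat a)$ for the final decision $\hat a$.

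For a given notion of value, $\mathrm{FT}(B)$ and $\mathrm{ES}(B)$ denote the suprema over freeze-thaw and early-stopping policies with budget $B$. An early-stopping policy can imitate a freeze-thaw policy by completing every run as soon as it is started. Hence

$$\mathrm{ES}(B)\le \mathrm{FT}(B)\le \mathrm{ES}(NB).\tag{1}$$

Let $\gamma_T$ be the supremum of the mutual information between $\theta$ and the transcript, over early-stopping policies with budget $T$. If $\mu$ is supported on $m$ tasks, then $\gamma_T\le\log m$.

## 3. Rate-BOS Algorithm

### 3.1. Algorithm Description

Before iteration $t$, let $\mu_t$ be the posterior and $s_t^*$ the best score so far. Let $Q_t^x\triangleq\int P_\theta^x\,d\mu_t(\theta)$ be the predictive law of a new curve. The reward for stopping a run of $x$ after $n$ epochs is

$$\phi_{t,n}^x\triangleq \mathrm{KL}\big(\mu_t(\cdot\mid x,y_{1:n})\,\big\|\,\mu_t\big)+\mathbb 1_{n=N}\,\big(s(x,y)-s_t^*\big)^+ .\tag{2}$$

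The first term rewards exploration and the second exploitation. A *plan* is a pair $(x,\tau)$, where $\tau\in\{1,\dots,N\}$ is a stopping time of the curve. Its *rate* is $\mathbb E[\phi^x_{t,\tau}]/\mathbb E[\tau]$, with expectations under $Q_t^x$. Let $\rho_t$ be the supremum of the rates, and let $\alpha\in(0,1]$ be the accuracy with which the rate is maximized.

**Algorithm 1** Rate-BOS

```
1: μ_1 ← μ,  s*_1 ← 0
2: for t = 1, 2, ... while at least N epochs of the budget remain do
3:    Choose a plan (x_t, τ_t) with rate at least α ρ_t
4:    Start a run of x_t and end it after epoch τ_t
5:    Obtain μ_{t+1} and s*_{t+1} from all epochs of this run
6: Return the best completed model, or the configuration or decision
   with the largest posterior expected value
```

The algorithm has no exploration schedule, and it uses its budget only to decide when to end.

### 3.2. BOS for Maximizing the Rate

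Line 3 reduces to ordinary BOS problems with a price $\lambda$ per epoch. For each $x$, define

$$W_N^x\triangleq\phi_{t,N}^x,\qquad W_n^x\triangleq\max\big\{\phi_{t,n}^x,\ \mathbb E[W^x_{n+1}\mid y_{1:n}]-\lambda\big\}.$$

Then $J(\lambda)\triangleq\max_x\mathbb E[W_1^x]-\lambda$ is the maximum of $\mathbb E[\phi^x_{t,\tau}-\lambda\tau]$ over plans. If $\rho_t<\infty$, then $J$ is continuous and strictly decreasing, and its zero is $\rho_t$. An optimal plan at this price achieves $\alpha=1$. Streeter (2019) uses the same reduction from a ratio to a price.

## 4. Theoretical Analysis

**Theorem 1.** Suppose that Assumption 1 holds. Let $B\ge N$, run Rate-BOS with budget $T$, and put
$$\Delta\triangleq\frac{B(\gamma_T+1)}{\alpha T}.$$
(a) Under both the model and the configuration criterion, its value is at least $\mathrm{FT}(B)-110\,\Delta$.

(b) In every general decision problem, its value is at least $\mathrm{FT}(B)-11\sqrt\Delta$.

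The proof is in Appendix A. It shows that $\rho_t$ is a certificate: if no single stopped run has a high rate, then no interleaving of runs can achieve much either. The rate cannot stay high for long, because the total expected reward (2) is at most $\gamma_T+1$.

For the lower bounds, fix the model or the configuration criterion. For a positive integer $G$, define
$$\mathrm{Gap}(N,m,G)\triangleq\sup\big[\mathrm{FT}(B)-\mathrm{ES}(GB)\big].$$
The supremum is over all $B\ge N$ and all instances that satisfy Assumption 1 and have at most $m$ tasks. Theorem 1 gives $\mathrm{Gap}\le110(\log m+1)/G$, and (1) gives $\mathrm{Gap}=0$ for $G\ge N$.

**Theorem 2.** If $m$ is sufficiently large, $N\ge\log^3m$ and $G\le(\log m)/200$, then $\mathrm{Gap}(N,m,G)\ge4/5$.

**Theorem 3.** There is an absolute constant $C$ such that, if $3\le G\le N/400$ and $\log m\ge C\log^2G$, then
$$\mathrm{Gap}(N,m,G)\ \ge\ \frac16\min\Big\{1,\ \frac{\log m}{C\,G\log G}\Big\}.$$
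The freeze-thaw policy in the construction has at most one paused run at a time.

Theorem 2 shows that the factor $\log m$ is necessary. Theorem 3 shows that, in its range, the decay $1/G$ is correct up to $\log G$. It also shows that a single checkpoint can be worth a budget factor of order $N$. The next result shows that the square root in Theorem 1b is necessary.

**Theorem 4.** There is an absolute constant $C$ such that, if $G\ge C$, $N\ge G^3$ and $\log m\ge C\log G$, then some general decision problem with at most $m$ tasks and $B=3N$ has
$$\mathrm{FT}(B)-\mathrm{ES}(GB)\ \ge\ \frac16\min\Big\{1,\ \sqrt{\frac{\log m}{12G}}\Big\}.$$

Theorems 2–4 are proved in Appendix B. In all three constructions the curves are nondecreasing, take values in $[0,1]$, and have score $y_N$. Thus the boundedness and monotonicity assumed by Dai et al. (2019) do not remove the gap.

**Corollary 1.** Fix $\varepsilon\in(0,1/6)$ and let $m\ge16$. The smallest $G$ with $\mathrm{Gap}(N,m,G)\le\varepsilon$ is $O(\min\{N,\log m\})$ and $\Omega(\min\{N,\log m/\log\log m\})$. It is $\Theta(\log m)$ if $N\ge\log^3m$, and $\Theta(N)$ if $\log m\ge N\log N$. The constants depend only on $\varepsilon$.

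*Proof.* The upper bound follows from Theorem 1 and (1). For the general lower bound, apply Theorem 3 with $G=\lfloor c\min\{N,\log m/\log\log m\}\rfloor$ for a small absolute constant $c$. If this $G$ is below $3$, the bound is trivial. The case $\log m\ge N\log N$ follows, and the case $N\ge\log^3m$ follows from Theorem 2. $\square$

## 5. Examples and Discussion

### 5.1. Gaussian Process Priors

Let $\theta$ be a Gaussian process on the inputs $[x,n]$, and let $y_n$ be $\theta([x,n])$ plus independent Gaussian noise. Take any score in $[0,1]$, such as the clipped final accuracy or the indicator of reaching a target.

Our $\gamma_T$ is then at most the maximum information gain of Srinivas et al. (2010). For the squared exponential kernel on a fixed compact convex subset of $\mathbb R^d$, they bound it by $O(\log^{d+1}T)$. By Theorem 1a, Rate-BOS with constant $\alpha$ comes within $\varepsilon$ of the Bayes-optimal freeze-thaw policy with budget $B\ge N$ after $O\big((B/\varepsilon)\log^{d+1}(B/\varepsilon)\big)$ epochs.

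### 5.2. Stopping Cannot Be Dispensed With

Theorem 1 fails for policies that fix each run's length in advance. Take one task and one configuration, so that $\gamma_T=0$. A run scores $1$ with probability $1/N$ and $0$ otherwise, and its first epoch reveals which. Under the model criterion, early stopping achieves at least $1-1/e$ with $2N$ epochs. A fixed-length policy with budget $T$ achieves at most $T/N^2$.

### 5.3. Replayable Runs

Suppose that a run can be replayed exactly. Resuming can then be replaced by retraining to twice the previous length, and the standard doubling argument loses a factor of at most $4$. The lower bounds therefore concern runs whose randomness cannot be reproduced, such as training on live data or rollouts on a physical robot. They are worst-case constructions and do not show that large gaps are typical.

## 6. Conclusion

For bounded scores and a known prior, one run at a time suffices to compete with Bayes-optimal freeze-thaw optimization, at a price governed by the information gain. For priors on $m$ tasks and a small fixed error, we determine the worst-case price up to constants in two regimes, and up to $\log\log m$ in between. Closing that gap and the $\log G$ gap in Theorem 3 remains open. We have not addressed misspecified priors, the cost of posterior inference, or empirical performance.

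## A. Proof of Theorem 1

### A.1. Change of Measure for Interleaved Runs

Fix a freeze-thaw policy $\pi$ with budget $B$ and two families of curve laws $P=(P^x)$ and $Q=(Q^x)$, with $P^x\ll Q^x$. To execute $\pi$ under either family, draw a table of $B$ independent curves for each configuration. The $j$-th run of $x$ reads the $j$-th curve of $x$. We index the table entries by $i$.

Let $\mathcal F_b$ be generated by the policy's random seed and its first $b$ steps. The transcript stays constant after the policy ends.

Let $L_{i,b}$ be the likelihood ratio of $P$ to $Q$ for the part of entry $i$ revealed after $b$ steps. It equals $1$ if nothing has been revealed. Under $Q$, each $(L_{i,b})_b$ is a nonnegative martingale, and $L_b\triangleq\prod_iL_{i,b}$ is the likelihood ratio on $\mathcal F_b$. Define

$$\psi(l)\triangleq l\log l-l+1\ge0,\qquad S\triangleq\sum_i\mathbb E_Q\,\psi(L_{i,B}).$$

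**Lemma 1.** Every $\mathcal F_B$-measurable $g$ with values in $[-1,1]$ satisfies
$$\mathbb E_Pg-\mathbb E_Qg\le\mathbb E_Qg^2+52\,S.$$

The divergence of the full transcript need not be bounded in terms of $S$, since $\pi$ may schedule its runs very differently under $P$. The lemma uses only the schedule under $Q$.

*Proof.* Assume $S<\infty$. Let $i_b$ be the entry extended at step $b$. Let $k_b$ be the KL divergence of the conditional law of its next observation under $P$ from that under $Q$. Set $k_b=0$ if the policy has ended or if $L_{i_b,b-1}=0$.

Step $b$ multiplies both $L_{i_b,b-1}$ and $L_{b-1}$ by the same factor $R$. Conditionally on $\mathcal F_{b-1}$, we have $\mathbb E_QR=1$ and $\mathbb E_Q[R\log R]=k_b$. Hence $\mathbb E_Q[\psi(lR)\mid\mathcal F_{b-1}]=\psi(l)+lk_b$ for any $\mathcal F_{b-1}$-measurable $l\ge0$. Summing over steps gives, for every stopping time $\sigma\le B$,

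$$S=\mathbb E_Q\sum_{b\le B}L_{i_b,b-1}k_b,\qquad \mathbb E_Q\psi(L_\sigma)=\mathbb E_Q\sum_{b\le\sigma}L_{b-1}k_b .$$

Let $F$ be the event that $L_b>2$ or $\min_iL_{i,b}<1/2$ for some $b\le B$. Let $\sigma$ be the first such $b$, with $\sigma=B$ on $F^c$. For $b\le\sigma$ we have $L_{b-1}\le2\le4L_{i_b,b-1}$. Therefore

$$\mathbb E_Q\psi(L_\sigma)\le4S.\tag{3}$$

Let $F'$ be the event that $L_{i,b}<1/2$ for some $i$ and $b$. Each $\psi(L_{i,b})$ is a nonnegative submartingale. Doob's inequality and a union bound give

$$Q(F')\le S/\psi(1/2)\le 20S/3.\tag{4}$$

Since $F\in\mathcal F_\sigma$ and $|g|\le1$,

$$\mathbb E_Pg-\mathbb E_Qg\le\mathbb E_Q[(L_\sigma-1)g\,\mathbb 1_{F^c}]+\mathbb E_Q[(L_\sigma+1)\mathbb 1_F].$$

We bound the integrand in three cases.

- On $F^c$ we have $L_\sigma\le2$. Since $\psi''\ge1/2$ on $(0,2]$, it follows that $(L_\sigma-1)g\le g^2+(L_\sigma-1)^2/4\le g^2+\psi(L_\sigma)$.
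- On $F\cap\{L_\sigma>2\}$ we have $L_\sigma+1\le8\psi(L_\sigma)$. Indeed, $8\psi(l)-l-1$ is positive at $l=2$ and increasing afterwards.
- On $F\cap\{L_\sigma\le2\}$, the event $F'$ occurs and $L_\sigma+1\le3$.

The total is at most $\mathbb E_Qg^2+8\,\mathbb E_Q\psi(L_\sigma)+3Q(F')$. Now apply (3) and (4). $\square$

### A.2. The Rate Bounds the Value of Pausing

Fix an iteration of Rate-BOS with $\rho_t<\infty$, and drop the index $t$ from $Q_t$, $\rho_t$, $s_t^*$ and $\phi_t$. The plan that always completes $x$ has rate at most $\rho$, so

$$\int\mathrm{KL}(P_\theta^x\,\|\,Q^x)\,d\mu_t(\theta)\le\rho N.\tag{5}$$

In particular, $P_\theta^x\ll Q^x$ for almost every $\theta$. We apply Section A.1 to $P=P_\theta$ and the predictive family $Q$, and write $S_\theta$ for $S$. Under $Q$, the runs are independent and do not depend on $\theta$. Let $n_i$ be the number of epochs that $\pi$ reads from entry $i$, and let $s_i$ be that entry's score. Define

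$$\bar S\triangleq\int S_\theta\,d\mu_t(\theta),\qquad \bar E\triangleq\mathbb E_Q\sum_i\mathbb 1_{n_i=N}(s_i-s^*)^+ .$$

The next lemma uses the decomposition of a policy into stopping rules from Luby et al. (1993) and Streeter (2019).

**Lemma 2.** $\bar S+\bar E\le\rho B$.

*Proof.* Let entry $i$ belong to configuration $x$. By Bayes' rule, $\theta\mapsto L_{i,B}$ is the density, relative to $\mu_t$, of the posterior given the revealed part of this entry alone. Hence $\int\psi(L_{i,B})\,d\mu_t$ is the KL term of (2) at $n=n_i$. The contribution of entry $i$ to $\bar S+\bar E$ is therefore $\mathbb E_Q\phi^x_{n_i}$, where $\phi_0^x\triangleq0$.

Condition on the policy's seed and all other entries. Entry $i$ still has law $Q^x$. Whether $\pi$ ever requests its $(n+1)$-th epoch is now determined by its first $n$ observations. So either $n_i$ is identically $0$ or $(x,n_i)$ is a plan. In both cases, the conditional mean of $\phi^x_{n_i}$ is at most $\rho$ times that of $n_i$. Take expectations, sum over $i$, and use $\sum_in_i\le B$. $\square$

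Let $v(\theta)$ be the value of a fresh execution of $\pi$ on task $\theta$. Let $V_t$ be the posterior value of ending before iteration $t$. For the three notions of value, respectively,

$$V_t=s^*,\qquad V_t=\max_x\bar f(x),\qquad V_t=\max_a\int u(\theta,a)\,d\mu_t,$$

where $\bar f\triangleq\int f_\theta\,d\mu_t$.

**Lemma 3.** If $B\ge N$, then $\int v\,d\mu_t-V_t$ is at most $53\rho B$ under the model and configuration criteria. It is at most $\sqrt{52\rho B}$ in a general decision problem.

*Proof.* For the model criterion, let $Y$ be the best score found by $\pi$, and take $g=(Y-s^*)^+$. Then $\mathbb E_Qg^2\le\mathbb E_Qg\le\bar E$. Lemmas 1 and 2 give
$$\int v\,d\mu_t-s^*\le2\bar E+52\bar S\le52\rho B.$$

For the configuration criterion, take $g_\theta=f_\theta(\hat x)-\bar f(\hat x)$. The law of $\hat x$ under $Q$ does not depend on $\theta$, so $\int\mathbb E_Qg_\theta\,d\mu_t=0$. Pinsker's inequality and (5) give $\int(f_\theta(x)-\bar f(x))^2d\mu_t\le\rho N/2$ for every $x$. Hence
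$$\int v\,d\mu_t-V_t\le\int\mathbb E_{P_\theta}g_\theta\,d\mu_t\le\rho N/2+52\bar S\le53\rho B.$$

For a general decision problem, take $g_\theta=\eta\,(u(\theta,\hat a)-1/2)$ with $\eta\in(0,2]$. Since $\int\mathbb E_Qu(\theta,\hat a)\,d\mu_t\le V_t$, we obtain
$$\int v\,d\mu_t-V_t\le\eta/4+52\rho B/\eta .$$
If $52\rho B\le1$, the infimum over $\eta$ is $\sqrt{52\rho B}$. Otherwise the claim is trivial. $\square$

Lemma 3 also holds trivially when $\rho_t=\infty$.

### A.3. Putting Things Together

We may assume $T\ge4N$ and $\gamma_T<\infty$, since otherwise both bounds are trivial.

Let $H_t$ be the history before run $t$, including the plan chosen for it. Let $c_t\triangleq\mathbb E[\tau_t\mid H_t]\in[1,N]$, and let $M$ be the number of iterations executed. Whether $t\le M$ is known before run $t$.

By the chain rule for mutual information, the expected sum of the KL terms in (2) is at most $\gamma_T$. The improvement terms telescope and sum to at most $1$. Line 3 of the algorithm therefore gives

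$$\mathbb E\sum_{t\le M}\rho_tc_t\le(\gamma_T+1)/\alpha.\tag{6}$$

We apply Lemma 3 at a random iteration. Draw $U$ uniformly from $(0,T/2)$, independently of everything else. Let $\nu$ be the first $t\le M$ with $c_1+\dots+c_t\ge U$, and set $\nu=M+1$ if there is none.

This clock uses *expected* run lengths, so the event $\{\nu=t\}$ is determined before run $t$ is observed. Consequently, $\theta$ has conditional law $\mu_\nu$ given $U$ and the history at $\nu$.

Given the whole execution, $\nu=t$ has probability at most $2c_t/T$ for each $t\le M$. By (6),

$$\mathbb E[\rho_\nu\mathbb 1_{\nu\le M}]\le2\Delta/B.\tag{7}$$

If $\nu=M+1$, then $\sum_{t<\nu}\tau_t>T-N\ge3T/4$, whereas $\sum_{t<\nu}c_t<U\le T/2$. The sum $\sum_{t<\nu}(\tau_t-c_t)$ is a stopped martingale. Since $\tau_t\le N$, its second moment is at most $N\,\mathbb E\sum_{t<\nu}c_t\le N\,\mathbb EU=NT/4$. Chebyshev's inequality gives

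$$\Pr(\nu=M+1)\le\frac{NT/4}{(T/4)^2}=\frac{4N}{T}\le4\Delta.\tag{8}$$

The value of $\pi$ is $\mathbb Ev(\theta)=\mathbb E\int v\,d\mu_\nu$. The value of Rate-BOS is $\mathbb EV_{M+1}$. This is at least $\mathbb EV_\nu$, because $V_t$ is a bounded submartingale under each notion of value.

In case (a), Lemma 3, (7) and (8) bound the difference of the two values by $106\Delta+4\Delta=110\Delta$.

In case (b), Jensen's inequality gives the bound $\sqrt{104\Delta}+4\Delta$. This is at most $11\sqrt\Delta$ when $\Delta\le1/121$, and for larger $\Delta$ the claim is trivial.

Taking the supremum over $\pi$ proves the theorem. $\square$

## B. Proof of Theorems 2–4

### B.1. Common Ingredients

Our runs *show* at most two messages from a finite set, at specified epochs. A message is encoded as a tiny increment of an otherwise constant curve starting at $0$. The total increment is at most $\zeta$, which can be made arbitrarily small. We write $[K]=\{1,\dots,K\}$.

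Theorems 2 and 3 also use *candidate* configurations. All candidates stay at $0$ except the *winner*, which jumps to $1$ at epoch $N$. Under both criteria, a policy that completes and recommends the winner earns $1$. A policy that does neither earns at most $\zeta$.

Each task contains a long random string $h$. We first analyze an *ideal prior*, under which the entries of $h$ are independent. We then replace the law of $h$ by one with small support, in the spirit of almost independent sample spaces (Naor & Naor, 1993).

**Lemma 4.** Let $\mathcal E$ be a finite family of events, each of probability at least $\beta$. There is a multiset of $\lceil12\beta^{-1}\log(4|\mathcal E|)\rceil$ points in which the frequency of every $E\in\mathcal E$ lies between $\frac12\Pr(E)$ and $\frac32\Pr(E)$.

*Proof.* Draw the points independently. By the Chernoff bound, each event violates the conclusion with probability at most $1/(2|\mathcal E|)$. $\square$

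We also use a birthday bound. Draw $n$ independent uniform pairs $(j,b)\in[K]\times\{0,1\}$. Call two draws a *match* if they have equal $j$ and different $b$. The match indicators are pairwise independent with mean $1/(2K)$. Chebyshev's inequality gives

$$\Pr(\text{no match})\le\frac{4K}{n(n-1)}.\tag{9}$$

### B.2. Proof of Theorem 2

Since Gap is nonincreasing in $G$, take $G=\lfloor(\log m)/200\rfloor$. Then $N\ge G^3$. Asymptotic notation refers to $G\to\infty$ and is uniform in $N$. Set

$$D=\lceil2\log_2G\rceil,\quad n=\lceil G^{5/2}\rceil,\quad K=\lceil G^{19/4}\rceil,\quad \ell=\Big\lfloor\frac N{Dn}\Big\rfloor,\quad N_k=\Big\lfloor\frac N{k^2}\Big\rfloor .$$

For large $G$ and all $k\le D$, we have $1\le\ell<N_k$, $\ell\ge N/(2Dn)$ and $N_k\ge N/(2k^2)$.

**Instance.** A task consists of $h\in\{0,1\}^{[D]\times[K]}$ and an independent uniform $w\in\{0,1\}^D$. Under the ideal prior, $h$ is uniform. The candidates are indexed by $\{0,1\}^D$, and the winner is $w$.

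For each level $k\le D$ and each string in $\{0,1\}^{k-1}$ there is a *probe* configuration. A probe is *genuine* if its string is a prefix of $w$. A run of a level-$k$ probe shows two messages:

- At epoch $\ell$, it shows a fresh uniform pair $(j,b)$. We call $j$ its key.
- At epoch $N_k$, it shows an *answer*. This is $h(k,j)\oplus bw_k$ if the probe is genuine, and a fresh fair bit otherwise.

**Freeze-thaw.** Suppose that $w_1,\dots,w_{k-1}$ are known. Start $n$ runs of the genuine level-$k$ probe and pause each at epoch $\ell$. Resume two that match. The XOR of their answers is $w_k$. After level $D$, complete and recommend the winner.

The cost is at most $Dn\ell+2\sum_kN_k+N\le6N$, so we take $B=6N$. For every $h$, (9) bounds the failure probability by $O(DG^{-1/4})=o(1)$.

**Early stopping under the ideal prior.** Fix an early-stopping policy with budget $6GN$. It sees at most $12GDn$ keys and $12GD^2$ answers. Put $r=270G$, and raise an *alarm* at the first of these events:

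1. A run shows the key of an earlier run that has shown its answer.
2. Genuine probes have shown $r$ answers.
3. The winner is completed or recommended.

Consider a null experiment in which every answer is a fresh fair bit and every candidate stays at $0$. Its transcript is independent of $w$.

In the actual experiment, up to the alarm, every genuine answer uses an entry of $h$ that has not been used before. This is because its key did not trigger event 1, and no other run has advanced since that key was shown. So the two experiments can be coupled to raise the alarm at the same moment.

In the null experiment, event 1 has probability at most $144G^2D^3n/K=o(1)$. Event 3 has probability at most $(6G+1)2^{-D}=o(1)$. A level-$k$ answer costs at least $N/(2k^2)$ epochs and is genuine with probability $2^{1-k}$. The expected number of genuine answers is thus at most

$$6G\max_{k\ge1}\frac{4k^2}{2^k}=27G .$$

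By Markov's inequality, event 2 has probability at most $1/10$. The alarm therefore has probability at most $1/10+o(1)$.

**Reducing the number of tasks.** Apply Lemma 4 to the events that prescribe at most $r$ entries of $h$. There are at most $(2DK+1)^r$ of them, each of probability at least $2^{-r}$. Let $h$ be uniform on the resulting multiset. The logarithm of the number of tasks is at most $r\log2+O(\log G)\le200G\le\log m$.

Fix any early-stopping policy, and condition on all randomness except $h$. The experiment up to the alarm is then a decision tree that reads at most $r$ entries of $h$. The alarm is a disjoint union of its leaves, so its probability grows by a factor of at most $3/2$ under the new prior.

It follows that $\mathrm{ES}(GB)\le0.15+\zeta+o(1)$ and $\mathrm{FT}(B)\ge1-o(1)$. Taking $\zeta=0.01$ completes the proof. $\square$

### B.3. Proof of Theorem 3

Let $\kappa\in[1/G,1]$, to be chosen below. Set

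$$n=400G,\quad \ell=\lfloor N/n\rfloor,\quad p=\kappa/n,\quad q=8Gn,$$
$$K=\lceil100q^2/\kappa\rceil,\quad W=\lceil100(4G+1)/\kappa\rceil,\quad r=\lceil44G\kappa+\log_2(100/\kappa)\rceil .$$

**Instance.** A task consists of $h\in\{0,1\}^K$ and an independent uniform $w\in[W]$. Under the ideal prior, the entries of $h$ are independent Bernoulli($p$) variables. There are $W$ candidates, and the winner is $w$. The other configurations are as follows.

- A single *probe* shows a fresh uniform key $j\in[K]$ at epoch $\ell$. At epoch $N$, it shows $w$ if $h(j)=1$ and a blank otherwise.
- For each $j\in[K]$, a *lookup* configuration shows $h(j)$ at epoch $\ell$.

**Freeze-thaw.** Pause a probe at epoch $\ell$ and look up its key. If the result is $1$, resume the probe, and then complete and recommend the winner. Otherwise discard the probe and try again, making at most $n$ attempts.

The cost is at most $2n\ell+2N\le4N$, so we take $B=4N$. The $n$ keys are distinct with probability at least $0.99$. Under the ideal prior, the success probability is thus at least $0.99(1-e^{-\kappa})\ge\kappa/2$.

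**Early stopping under the ideal prior.** With budget $4GN$, at most $4G$ runs are completed and at most $q$ reach epoch $\ell$. Each run reads at most one entry of $h$. Raise an alarm at the first of the following events. For each, we bound the probability that it raises the alarm.

1. A probe shows a key whose entry has already been read. This has probability at most $q^2/K$.
2. A completed probe reads a $1$. Unless event 1 has occurred, its entry was unread until that moment, because no other run advanced in between. This has probability at most $4Gp$.
3. In total, $r$ distinct entries equal to $1$ have been read. This has probability at most $(eqp/r)^r\le2^{-r}$.
4. The winner is completed or recommended. Before the alarm, the transcript agrees with that of an experiment with blank probes and no winner, which is independent of $w$. This has probability at most $(4G+1)/W$.

Each bound is at most $\kappa/100$, so the alarm has probability at most $0.04\kappa$.

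**Reducing the number of tasks.** Apply Lemma 4 to the events that prescribe at most $q$ entries of $h$, of which at most $r$ equal $1$. There are at most $(2K+1)^q$ such events, each of probability at least $p^re^{-2pq}$.

Condition on all randomness except $h$. The success of the freeze-thaw policy is a disjoint union of such events, and so is the alarm of any early-stopping policy. Under the new prior, with $\zeta=\kappa/50$,

$$\mathrm{FT}(B)-\mathrm{ES}(GB)\ge\kappa/4-0.06\kappa-\zeta\ge\kappa/6 .$$

The quantities $1/p$, $q$, $K$ and $W$ are bounded by polynomials in $G$, and $pq=8G\kappa$. So the logarithm of the number of tasks is at most $C_0(G\kappa+\log G)\log G$ for an absolute constant $C_0$.

Take $C=2C_0$ and $\kappa=\min\{1,\log m/(CG\log G)\}$. The hypothesis $\log m\ge C\log^2G$ ensures both that $\kappa\ge1/G$ and that there are at most $m$ tasks. $\square$

### B.4. Proof of Theorem 4

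Set

$$\delta=\min\Big\{1,\sqrt{\frac{\log m}{12G}}\Big\},\quad n=G^3,\quad \ell=\lfloor N/n\rfloor,\quad K=\lfloor n(n-1)/40\rfloor .$$

For large $C$ we have $\delta\ge G^{-1/2}$.

**Instance.** A task is $h\in\{\pm1\}^{[K]\times\{0,1\}}$, uniform under the ideal prior. There is one configuration. At epoch $\ell$, a run shows a fresh uniform pair $(j,b)$. At epoch $N$, it shows a random sign with mean $\delta h(j,b)$.

A decision is a triple $a=(j,a_0,a_1)\in[K]\times\{\pm1\}^2$, with utility

$$u(h,a)=\frac12+\frac{a_0h(j,0)+a_1h(j,1)}4 .$$

**Freeze-thaw.** Pause $n$ runs at epoch $\ell$, complete two that match, and report their key and signs. If there is no match, report random signs. The cost is at most $B=3N$. By (9), the value is at least $1/2+0.45\delta$ for every $h$.

**Early stopping under the ideal prior.** With budget $3GN$, a policy sees at most $6Gn$ keys and completes at most $3G$ runs. Two completed runs can share a key only if the later one showed that key after the earlier one was completed. This has probability at most $18G^2n/K=O(1/G)$.

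Otherwise, for each $j$, one of $h(j,0)$ and $h(j,1)$ has posterior mean $0$, and the other has posterior mean at most $\delta$ in absolute value. So the value is at most $1/2+\delta/4+O(1/G)$.

**Reducing the number of tasks.** We use a soft-covering argument (Wyner, 1975). Condition on the policy's seed and on the pairs $(j,b)$ of all runs. Pad the observed signs with independent fair signs to obtain $z\in\{\pm1\}^{3G}$. The value on task $h$ is

$$2^{-3G}\sum_zR_z(h)\,u(h,a_z),\qquad R_z(h)\triangleq\prod_i\big(1+\delta z_ih(j_i,b_i)\big).$$

Here $a_z$ is the decision and the product is over completed runs. Whether there is an $i$-th completed run, and its pair $(j_i,b_i)$, are determined by $z_1,\dots,z_{i-1}$.

Averaging over the signs from last to first gives $2^{-3G}\sum_zR_z(h)^2\le e^{3G\delta^2}$ for every $h$. Put $A=100e^{3G\delta^2}/\delta$. The terms with $R_z(h)>A$ then contribute at most $\delta/100$ to the value.

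The functions $h\mapsto R_z(h)\,\mathbb 1_{R_z(h)\le A}\,u(h,a_z)$ take values in $[0,A]$. Over all policies and all conditionings, there are at most $4K(4K+1)^{3G}$ distinct such functions. By Hoeffding's inequality and a union bound, there is a multiset of $O\big((A/\delta)^2G\log K\big)$ tasks on which each has average at most its ideal mean plus $\delta/100$. The logarithm of its size is at most $6G\delta^2+O(\log G)$, which is at most $\log m$ for large $C$.

Under the uniform prior on this multiset,

$$\mathrm{FT}(B)-\mathrm{ES}(GB)\ge(0.45-0.25-0.02)\,\delta-O(1/G).$$

Since $\delta\ge G^{-1/2}$, this is at least $\delta/6$ when $G\ge C$ and $C$ is large enough. $\square$
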